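# THE ORACLE COMPLEXITY OF THE SPLIT COMMON FIXED POINT PROBLEM WITH CORRUPTED OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split common fixed point problem with $N$ output sets for demicontractive mappings in Hilbert spaces, when up to $q$ unidentified mappings have been replaced by arbitrary ones. A round evaluates all outputs at one point, and the task is to find a point at which at most $K$ residuals exceed a given tolerance. Let $\gamma$ be the normalized tolerance. For $1\le q\le K\le N/4$ and $\gamma\le1/25$, we show that the optimal dimension-free number of rounds for deterministic algorithms is $\gamma^{-2}\exp(\Theta(\Lambda))$ up to constant factors, where $\Lambda$ is explicit and all constants are absolute. For fixed $1\le q\le K<N$, this number is asymptotic to $\gamma^{-2}\binom Nq/\binom Kq$ as $\gamma\to0$. Only rounds are counted, not arithmetic or memory. The exponential factor remains necessary for metric projections and randomized algorithms. Under a robust error bound we also obtain strong convergence at a linear rate.

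**Keywords.** Corrupted data; Demicontractive mapping; Multiple output sets; Oracle complexity; Split common fixed point problem.

**2020 MSC.** 47J25, 47H09, 90C60.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in a second convex set. Censor and Segal [2] replaced the two sets by fixed point sets, and Moudafi [3] treated demicontractive mappings. Several measurements of one unknown lead to the problem with multiple output sets. Given real Hilbert spaces $H,H_i$, bounded linear operators $A_i:H\to H_i$ and mappings $T_i:H_i\to H_i$, one seeks

$$x^*\in\bigcap_{i=1}^N A_i^{-1}\big(\mathrm{Fix}(T_i)\big).\tag{1.1}$$

We count a constraint in $H$ itself as an output with $A_i=I$.

Reich et al. [4] solved (1.1) by a self-adaptive method. Wang [5] and Cui and Wang [6] gave strongly convergent algorithms for demicontractive mappings. In 2026, Wang and Wang [7] studied the inexact viscosity scheme

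$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nT_{0,\lambda}\Big[x_n-\tau_n\sum_{i}A_i^*(I-T_i)A_ix_n\Big]+e_n,\tag{1.2}$$

where $f$ is a contraction and $T_{0,\lambda}$ is a relaxation of the mapping acting in $H$. They showed that strong convergence survives if $\sum\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$. Random errors in fixed point iterations are studied in [8].

A single defective sensor already falls outside these error models, since it gives wrong information at every step. If $q$ unknown outputs are wrong, the natural goal is to satisfy all but $K\ge q$ of the constraints approximately. We ask how many evaluations this takes.

Related questions have been studied in other settings. In 2012, Birnbaum and Shalev-Shwartz [9] found a trade-off between running time and approximation ratio in learning half-spaces with a margin. In 2019, Diakonikolas, Kane and Manurangsi [10] obtained such results for proper learning, together with lower bounds under complexity-theoretic hypotheses. The quantity $D$ below appears in the exponents of their running times, up to logarithms. Their constraints are explicitly given half-spaces, whereas ours are unknown convex sets seen only through evaluations. In 2020, Gupta and Vaidya [11] characterized exact fault tolerance in distributed optimization by a redundancy condition, using a search over subsets of agents. In 2022, Haddock et al. [12] analyzed quantile methods for suitable random linear systems with a small fraction of corrupted equations.

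In this paper we determine the complexity of the corrupted version of (1.1). Let $\gamma$ be the normalized tolerance defined in (2.2), and put

$$D=\Big(\frac q{K\gamma}\Big)^2,\qquad h=K-q+1,\qquad \Lambda=\Lambda_1+\Lambda_2,$$

$$\Lambda_1=q\log\Big(1+\min\Big\{\frac Dq,\frac NK\Big\}\Big),\qquad \Lambda_2=D\log\Big(1+\frac q{h+D}\Big).\tag{1.3}$$

Without corruption the complexity has order $\gamma^{-2}$. We prove that, for deterministic algorithms with $1\le q\le K\le N/4$ and $\gamma\le1/25$, corruption multiplies it by $\exp(\Theta(\Lambda))$, up to constant factors. We also find the exact leading constant as $\gamma\to0$. The lower bounds are unconditional. To our knowledge, no matching bounds were previously available for this problem.

The algorithms use multiplicative weights and branching, as in online learning [13, 14]. The main new tool is Lemma 3.4, which selects the query point by minimizing relative entropy plus a concave penalty. It is related in spirit to Eldan's decompositions of measures [15] and to the outlier removal of Dunagan and Vempala [16]. The deterministic lower bounds use the resisting oracle technique of Nemirovsky and Yudin [17]. Two applications close the paper.

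## 2. Preliminaries

Throughout, $c,C>0$ denote absolute constants that may change from line to line. We write $t_+=\max\{t,0\}$, and $P_Q$ for the metric projection onto $Q$.

**Definition 2.1.** Let $\kappa<1$. A mapping $T$ with a fixed point is *$\kappa$-demicontractive* if $\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2$ for all $x$ and all $p\in\mathrm{Fix}(T)$. Equivalently,

$$\langle x-Tx,x-p\rangle\ge\frac{1-\kappa}2\|x-Tx\|^2.\tag{2.1}$$

It satisfies the *demiclosedness principle* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Definition 2.2.** The following data are known: the spaces, the operators $A_i$ with $\|A_i\|\le1$, a point $x_0\in H$, numbers $\kappa<1$ and $R,\varepsilon>0$, and integers $1\le q\le K<N$.

An *instance* is a family $T_1,\dots,T_N$ for which there is an unknown set $F$ of at most $q$ indices such that $T_i$ is $\kappa$-demicontractive for $i\notin F$, and

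$$S=\bigcap_{i\notin F}A_i^{-1}(\mathrm{Fix}(T_i))$$

contains a point $p$ with $\|p-x_0\|\le R$. Nothing is assumed about $T_i$ for $i\in F$.

In a *round*, an algorithm chooses $x\in H$ and receives all the residuals $r_i(x)=(I-T_i)A_ix$. Output $i$ *objects* to $x$ if $\|r_i(x)\|>\varepsilon$. The point $x$ is *acceptable* if at most $K$ outputs object to it. Otherwise the round *fails*.

Let $n^*$ be the least $n$ such that, for all spaces and operators, some deterministic algorithm queries an acceptable point within $n$ rounds on every instance.

The point $p$ is acceptable. For $K<q$ an acceptable point need not exist. The normalized tolerance is

$$\gamma=\frac{(1-\kappa)\varepsilon}{2R}.\tag{2.2}$$

After translating and scaling, we assume that $x_0=0$ and $R=1$. Let $\mathcal B$ be the closed unit ball of $H$. If output $i$ objects to $x$, define, for $y\in\mathcal B$,

$$v_i=-\frac{A_i^*r_i(x)}{\|r_i(x)\|},\qquad t_i(y)=\big(\gamma-\langle v_i,y-x\rangle\big)_+,\qquad y^{(i)}=P_{\mathcal B}\big(y+t_i(y)v_i\big).$$

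**Lemma 2.3.** *If $i\notin F$ objects to $x$, then $\|y^{(i)}-p\|^2\le\|y-p\|^2-t_i(y)^2$.*

*Proof.* We have $\|v_i\|\le1$, and (2.1) gives $\langle v_i,p-x\rangle\ge\gamma$. If $t=t_i(y)>0$, then $\langle v_i,p-y\rangle\ge t$, so $\|y+tv_i-p\|^2\le\|y-p\|^2-t^2$. Projection onto $\mathcal B$ does not increase the distance to $p$. □

We also need the standard Chernoff bounds.

**Lemma 2.4.** *Let $Z$ be a sum of $k$ independent Bernoulli variables with $\mathbb EZ\le z$. Then $\mathbb E\,Y^Z\le(1+(Y-1)z/k)^k$ for $Y\ge1$, and $\mathbb P(Z\ge r)\le(ez/r)^r$ for $r>z$.*

## 3. Main results

**Theorem 3.1.** *Let $1\le q\le K\le N/4$ and $0<\gamma\le1/25$, and let $\Lambda$ be given by (1.3). Then*

$$c\,\gamma^{-2}e^{c\Lambda}\le n^*\le C\,\gamma^{-2}e^{C\Lambda}.$$

**Theorem 3.2.** *For fixed $1\le q\le K<N$,*

$$\lim_{\gamma\to0}\gamma^2n^*=M:=\binom Nq\Big/\binom Kq.$$

In both theorems the lower bound holds already when $H_i=H=\ell^2$, $A_i=I$, all $N$ mappings are $\kappa$-demicontractive and satisfy the demiclosedness principle, and $\mathrm{Fix}(T_i)=\{p\}$ for every $i\notin F$.

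**Remark 3.3.** In the range of Theorem 3.1, suppose that $K\ge2q$ and $D\le q$. Then $\Lambda$ is comparable to $D$. Hence corruption costs only a constant factor exactly when $K/q$ is at least of order $\gamma^{-1}$. The complexity is polynomial in $1/\gamma$ exactly when $K/q$ is at least of order $\gamma^{-1}/\sqrt{\log(1/\gamma)}$.

For $K=q$, Theorem 3.2 shows that trying all $\binom Nq$ possible corrupted sets separately is asymptotically optimal, including the constant.

Our algorithms keep a weighted collection of candidate points, each with a set of suspected outputs. The next lemma chooses the query. Put $c_0=10^4$.

**Lemma 3.4.** *Let $\mu$ be a strictly positive probability on a finite set $\Omega$. For $\omega\in\Omega$, let $y_\omega\in\mathcal B$ and $E_\omega\subset\{1,\dots,N\}$ with $|E_\omega|\le q$. Let $0<\eta\le q/K\le1/2$, and put*

$$\lambda=\frac{c_0\eta}{\gamma^2},\qquad \varphi(t)=\min\{\lambda t^2,3\},\qquad \Gamma=\frac{c_0\eta^2}{\gamma^2}+2q\log\frac q{K\eta}.$$

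*There is a probability $\nu$ on $\Omega$ such that, with $x=\mathbb E_\nu y$:*

(i) *$\nu\le e^\Gamma\mu$;*

(ii) *$\nu\{\omega:i\in E_\omega\}>\eta$ for at most $K$ indices $i$;*

(iii) *$\mathbb E_\nu\,\varphi\big((\gamma-\langle v,y-x\rangle)_+\big)\ge5\eta$ whenever $\|v\|\le1$.*

*Proof.* We work in the span of the $y_\omega$, onto which $v$ may be projected. Let $\Sigma(\nu)$ be the covariance of $y$ under $\nu$, and let $\pi_i(\nu)=\nu\{\omega:i\in E_\omega\}$. Put $b=c_0\eta$ and $s=\gamma/\sqrt\eta$. Define a concave $C^1$ function $\psi$ by

$$\psi(0)=0,\qquad \psi'(u)=2\Big(\log\frac{q}{K\max\{u,\eta\}}\Big)_+,$$

and set

$$G(\nu)=b\log\det\big(I+s^{-2}\Sigma(\nu)\big)+\sum_{i}\psi(\pi_i(\nu)).$$

Since $\operatorname{tr}\Sigma\le1$ and $\sum_i\pi_i\le q$, we have $0\le G\le\Gamma$.

Consider a perturbation $\nu_\tau=(1+\tau\xi)\nu$ with $\mathbb E_\nu\xi=0$. With $x=\mathbb E_\nu y$,

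$$\Sigma(\nu_\tau)=\Sigma(\nu)+\tau\Delta-\tau^2\zeta\otimes\zeta,$$

where $\Delta=\mathbb E_\nu[\xi\,(y-x)\otimes(y-x)]$ and $\zeta=\mathbb E_\nu[\xi\,(y-x)]$. Put $P=s^2I+\Sigma(\nu)$. The second derivative of the log-determinant at $\tau=0$ is

$$-\|P^{-1/2}\Delta P^{-1/2}\|_{\mathrm{HS}}^2-2\langle P^{-1}\zeta,\zeta\rangle.\tag{3.1}$$

In particular, $G$ is concave.

Now let $\nu$ minimize $\mathrm{KL}(\nu)+G(\nu)$, where $\mathrm{KL}(\nu)=\sum_\omega\nu_\omega\log(\nu_\omega/\mu_\omega)$. Every $\nu_\omega$ is positive, because $G$ is Lipschitz and $u\log u$ has slope $-\infty$ at zero. The second derivative of $\mathrm{KL}(\nu_\tau)$ at zero is $\mathbb E_\nu\xi^2$. We proceed in four steps.

**Step 1. Proof of (i).** Let $\delta_\omega$ be the unit mass at $\omega$. Stationarity in the direction $\delta_\omega-\nu$, concavity and minimality give

$$\log\frac{\nu_\omega}{\mu_\omega}=\mathrm{KL}(\nu)-G'(\nu)[\delta_\omega-\nu]\le \mathrm{KL}(\nu)+G(\nu)-G(\delta_\omega)\le G(\mu)\le\Gamma.$$

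**Step 2. Proof of (ii).** Suppose that $\pi=\pi_i(\nu)$ lies in $(\eta,q/K)$, and take $\xi=1_{\{i\in E\}}-\pi$. The second derivative of $\mathrm{KL}(\nu_\tau)+\psi(\pi_i(\nu_\tau))$ at zero is

$$\pi(1-\pi)-2\pi(1-\pi)^2<0.$$

The remaining terms are concave, so this contradicts minimality. Hence $\pi_i>\eta$ implies $\pi_i\ge q/K$, and (ii) follows from $\sum_i\pi_i\le q$.

**Step 3. Moment bounds.** Put $X=\langle v,y-x\rangle$, $\sigma^2=\mathbb E_\nu X^2$ and $\rho^2=s^2+\sigma^2$. Then $\mathbb E_\nu X=0$ and $\langle Pv,v\rangle\le\rho^2$.

The sum $\sum_i\psi(\pi_i)$ lies below its tangent at $\nu$, so $\nu$ remains a minimizer when the sum is replaced by that tangent. The second-order condition and (3.1) then yield

$$\mathbb E_\nu\xi^2\ge\frac{b\,(\mathbb E_\nu\xi X^2)^2}{\rho^4}+\frac{2b\,(\mathbb E_\nu\xi X)^2}{\rho^2}.$$

Taking $\xi=X$ and then $\xi=X^2-\sigma^2$, we obtain

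$$2b\sigma^2\le\rho^2,\qquad \mathbb E_\nu X^4\le\sigma^4+\rho^4/b.\tag{3.2}$$

**Step 4. Proof of (iii).** Write $t=(\gamma-X)_+$.

*Case 1: $b\ge40$.* By (3.2), $\sigma^2\le s^2/b=\gamma^2/(\eta b)$. Cantelli's inequality gives

$$\nu(X<\gamma/2)\ge\frac{\gamma^2}{\gamma^2+4\sigma^2}\ge\frac{\eta b}{\eta b+4}\ge\frac{5\eta}3,$$

because $\eta b+4\le b/2+b/10$. On this event $\lambda t^2\ge b/4\ge3$, and (iii) follows.

*Case 2: $b<40$.* Now $\eta<0.004$ and $\mathbb E_\nu X^4\le41\rho^4/b$. Suppose that $\mathbb E_\nu\varphi(t)<5\eta$. The event $\{\lambda t^2>3\}$ then has probability at most $2\eta$. Apply the Cauchy–Schwarz inequality off this event. On it, use $t\le\gamma+|X|$ and Hölder's inequality. Since $\gamma\le\sqrt\eta\,\rho$, we get

$$\mathbb E_\nu t\le\Big(\frac{5\eta}\lambda\Big)^{1/2}+2\eta\gamma+(2\eta)^{3/4}\Big(\frac{41}b\Big)^{1/4}\rho\le(0.023+0.008+0.426)\sqrt\eta\,\rho.\tag{3.3}$$

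If $\sigma\le s$, then $\mathbb E_\nu t\ge\gamma\ge\sqrt{\eta/2}\,\rho$, which contradicts (3.3). If $\sigma>s$, Hölder's inequality gives

$$\mathbb E_\nu t\ge\frac12\mathbb E_\nu|X|\ge\frac{\sigma^3}{2(\mathbb E_\nu X^4)^{1/2}}\ge2^{-5/2}\Big(\frac b{41}\Big)^{1/2}\rho>2\sqrt\eta\,\rho,$$

again a contradiction. □

We now give the algorithms. Each serves a different range of parameters.

**Proposition 3.5.** *Let $1\le q\le K<N$ and $\gamma\le1$. For each bound below there is a deterministic algorithm, querying only points of $\mathcal B$, that finds an acceptable point after $n$ failed rounds, where:*

(a) *$n\le4c_0\gamma^{-2}e^{c_0D}$, provided that $K\ge2q$;*

(b) *$n\le4(c_0+4)\gamma^{-2}(e^{c_0}D/q)^q$, provided that $K\ge2q$ and $D>q$;*

(c) *$n\le4\lambda e^\lambda$, with $\lambda=4\gamma^{-2}\log(4(K+1)/h)$;*

(d) *$n\le\binom{q+m}q^3$, with $m=\lfloor\gamma^{-2}\rfloor$;*

(e) *$n\le M\gamma^{-2}\big((1-\beta)^{-1}+6\gamma N/\beta\big)$, for any given $\beta\in(0,1)$.*

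*Proof.* In (a)–(c) the algorithm keeps finitely many candidates $(y,E)$ with weights $w>0$. It starts from $(0,\varnothing)$ with weight one. Let $W$ be the total weight and $\mu$ the normalized weights. After a failed round, let $J$ be a set of $K+1$ objecting outputs.

**(a)** Here all sets $E$ stay empty. Query the point of Lemma 3.4 with $\eta=q/K$, so that $\Gamma=c_0D$. If the round fails, compute for each candidate

$$g(y)=\frac1{K+1}\sum_{i\in J}\varphi(t_i(y))-4\eta.$$

If $g(y)\le0$, keep the candidate. Otherwise replace it by the points $y^{(i)}$, $i\in J$, each with weight $w/((K+1)(1+g(y)))$.

The quantity $\Psi=\sum w\,e^{-\lambda\|y-p\|^2}$ never decreases. This follows from Lemma 2.3 and

$$\frac1{K+1}\sum_{i\in J\setminus F}e^{\lambda t_i(y)^2}\ge\frac1{K+1}\Big(\sum_{i\in J}\big(1+\varphi(t_i(y))\big)-4q\Big)\ge1+g(y).$$

Therefore $W\ge\Psi\ge e^{-\lambda}$.

On the other hand, $g\le3$, so each candidate loses at least the fraction $g_+/4$ of its weight. Lemma 3.4 gives $\mathbb E_\mu g_+\ge e^{-\Gamma}\mathbb E_\nu g_+\ge e^{-\Gamma}\eta$. A failed round thus multiplies $W$ by at most $1-e^{-\Gamma}\eta/4$. Hence $n\le4e^\Gamma\lambda/\eta$, which is (a).

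**(b)** Query the point of Lemma 3.4 with $\eta=\gamma\sqrt q<q/K$. Now $\Gamma=c_0q+q\log(D/q)$. If the round fails, use (ii) to choose $i\in J$ with $\nu(i\in E)\le\eta$. Replace each candidate with $i\notin E$ and $\varphi:=\varphi(t_i(y))>\eta$ by

- $(y^{(i)},E)$ with weight $w/(1+\varphi)$, and
- $(y,E\cup\{i\})$ with weight $w\eta/4$, provided that $|E|<q$.

Keep the other candidates. Consider the following sum over the candidates with $E\subset F$:

$$\Psi=\sum w\,e^{-\lambda\|y-p\|^2}(\eta/4)^{q-|E|}.$$

If $i\notin F$, the first successor contributes at least as much as its parent, by Lemma 2.3. If $i\in F\setminus E$, then $|E|<q$, and the second successor contributes exactly as much as its parent. Thus $W\ge\Psi\ge e^{-\lambda}(\eta/4)^q$.

Each candidate loses at least the fraction

$$\tfrac14(\varphi-\eta)_+1_{\{i\notin E\}}\ge\tfrac14\big(\varphi-\eta-3\cdot1_{\{i\in E\}}\big)$$

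of its weight. The left side is nonnegative and has $\nu$-mean at least $\eta/4$. So $W$ is again multiplied by at most $1-e^{-\Gamma}\eta/4$, and

$$n\le\frac{4e^\Gamma}\eta\Big(\lambda+q\log\frac4\eta\Big)\le4e^\Gamma\Big(\frac{c_0}{\gamma^2}+\frac{4q}{\eta^2}\Big)=4(c_0+4)\gamma^{-2}e^\Gamma.$$

**(c)** Let $\theta=h/(4(K+1))=e^{-\lambda\gamma^2/4}$. Query a maximizer $x$ of $\Phi(x)=\mathbb E_\mu e^{-\lambda\|y-x\|^2}$. A global maximizer exists in the convex hull of the candidates, because projecting onto this compact set does not decrease $\Phi$.

Let $\nu$ have density $e^{-\lambda\|y-x\|^2}/\Phi(x)$ with respect to $\mu$. Since $\Phi(x)\ge\Phi(0)\ge e^{-\lambda}$, we have $\nu\le e^\lambda\mu$. The inequality $\Phi(x+\gamma v_i/2)\le\Phi(x)$ gives

$$\mathbb E_\nu e^{\lambda\gamma\langle v_i,y-x\rangle}\le e^{\lambda\gamma^2/4}.$$

By Markov's inequality, $\nu(t_i<\gamma/2)\le\theta$ for each $i\in J$. Hence, with $\nu$-probability at least $1/2$, at most $h/2$ indices $i\in J$ have $t_i(y)<\gamma/2$. Replace every candidate with this property by the points $y^{(i)}$, $i\in J$, each with weight $w/(2(K+1))$.

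For such a candidate, at least $h/2$ indices of $J\setminus F$ have $t_i(y)\ge\gamma/2$. Its contribution to $\sum w\,e^{-\lambda\|y-p\|^2}$ is therefore multiplied by at least $\theta e^{\lambda\gamma^2/4}=1$. So $W\ge e^{-\lambda}$, while each failed round multiplies $W$ by at most $1-e^{-\lambda}/4$. This proves (c).

**(d)** Explore a tree with root $(0,\varnothing)$. At the node $(y,E)$, query $y$. If the round fails, choose an objecting output $i\notin E$. Create the child $(y^{(i)},E)$ if fewer than $m$ moves of this kind lead to the node. Create the child $(y,E\cup\{i\})$ if $|E|<q$. The number of nodes is at most

$$(q+1)(m+1)\binom{q+m}q\le\binom{q+m}q^3.$$

Follow the first child when $i\notin F$ and the second when $i\in F$. Along this path $E\subset F$, and each move of the first kind decreases $\|y-p\|^2$ by at least $\gamma^2$. The required child therefore always exists, so the path can end only at an acceptable point.

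**(e)** For every $q$-element set $E$, keep a point $y_E$, initially $0$, and a weight $w_E$, initially $1$. A uniformly chosen $K$-element set contains $E$ with probability $1/M$. We can thus choose a $K$-element set $L$ whose subsets carry at least the fraction $1/M$ of the total weight $W$.

Query the weighted mean of the $y_E$ with $E\subset L$. If the round fails, choose an objecting output $i\notin L$. For every $E\subset L$, put $t=t_i(y_E)$ and update

$$y_E\leftarrow y_E^{(i)},\qquad w_E\leftarrow(1-\chi(t))\,w_E,\qquad\text{where }\chi(t)=\tfrac\beta6(2t-\gamma)_+.$$

The weighted mean of these $t$ is at least $\gamma$. Hence, after $n$ failed rounds, $W\le e^N\exp(-n\beta\gamma/(6M))$.

Since $t\le3$, we have $\chi(t)\le\min\{\beta,\beta t^2/(6\gamma)\}$. For a set $E\supset F$, Lemma 2.3 shows that the numbers $t^2$ over all its updates sum to at most one. Consequently

$$W\ge w_E\ge\exp\Big(-\frac\beta{6\gamma(1-\beta)}\Big).$$

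Comparing the two bounds proves (e). □

We turn to lower bounds. A *configuration* consists of closed convex sets $G_1,\dots,G_N\subset\mathbb R^d$, possibly empty, and a random vector $U\in\mathbb R^d$ with finitely many values, each lying in all but at most $q$ of the sets. A point $u$ is *free* if $\operatorname{dist}(u,G_i)>\gamma$ for at most $K$ indices. Here $\operatorname{dist}(u,\varnothing)=\infty$.

**Lemma 3.6.** *Let $\beta,\delta>0$, and consider a configuration with $\|U\|^2\le1-\beta$. Suppose that for every free point $u$ there is an affine function $\ell$ with*

$$\ell(u)>\gamma\sqrt{1+\|\nabla\ell\|^2},\qquad \mathbb E\,\ell(U)_+^2\le\delta.$$

*Then $n^*\ge\beta/\delta$, even on the instances described after Theorem 3.2.*

*Proof.* Take $H_i=H=\mathbb R^d\oplus H'$, with $H'$ separable and infinite-dimensional, and $A_i=I$. Let $n=\lfloor\beta/\delta\rfloor$. We may assume that no query is repeated.

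For the query $x_j=(u_j,y_j)$, $1\le j\le n$, choose a unit vector $e_j\in H'$ orthogonal to $y_j,e_1,\dots,e_{j-1}$. Define closed convex sets $C_{ij}$ as follows.

If $u_j$ is free, let $\ell_j$ be the function given by the hypothesis, and put, for all $i$,

$$C_{ij}=\{(u,y):\langle e_j,y\rangle\ge\ell_j(u)\}.\tag{3.4}$$

If $u_j$ is not free, let $\ell_j\equiv\sqrt\delta$. Use (3.4) for the indices with $\operatorname{dist}(u_j,G_i)\le\gamma$. For the other indices, put $C_{ij}=G_i\times H'$ if $G_i\ne\varnothing$, and $C_{ij}=\{(u,y):\langle e_j,y\rangle\ge2\gamma\}$ if $G_i=\varnothing$.

In both cases $x_j\notin C_{ij}$ for every $i$, and $\operatorname{dist}(x_j,C_{ij})>\gamma$ for more than $K$ indices. Answer the query with

$$T_ix_j=x_j+\frac2{1-\kappa}\big(P_{C_{ij}}x_j-x_j\big).$$

By (2.2), all $n$ rounds fail.

It remains to extend these answers to an instance. The vector $p=\big(U,\sum_j\ell_j(U)_+e_j\big)$ satisfies $\mathbb E\|p\|^2\le1-\beta+n\delta\le1$. Fix a value of $U$ with $\|p\|\le1$, and let $F=\{i:U\notin G_i\}$.

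For $i\notin F$, the point $p_i=p$ belongs to every $C_{ij}$. For $i\in F$, the same holds for $p_i=(u',t\sum_je_j)$ with $t$ large, where $u'\in G_i$ if $G_i$ is nonempty and $u'=0$ otherwise. At all unqueried points, set

$$T_ix=x+\frac2{1-\kappa}(p_i-x).$$

Then $\mathrm{Fix}(T_i)=\{p_i\}$, and (2.1) follows from the projection inequality. If $z_k-T_iz_k\to0$, then $z_k$ eventually avoids the finitely many queries, and so $z_k\to p_i$. This gives demiclosedness. □

**Lemma 3.7.** *Let $1\le q\le K\le N/4$ and $\gamma\le1/25$. There are a number $0<\delta\le Ce^{-c\Lambda}$, a configuration and a finite family $\mathcal L$ of affine functions such that:*

(i) *$\|U\|\le1/2$, the sets $G_i$ are polyhedral, and at least $K+1$ of them equal $\mathbb R^d$;*

(ii) *every $\ell\in\mathcal L$ satisfies $\|\nabla\ell\|\le1$, $\ell(U)\le4\gamma$ and $\mathbb P(\ell(U)>0)\le\delta$;*

(iii) *every free point $u$ satisfies $\ell(u)\ge2\gamma$ for some $\ell\in\mathcal L$.*

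*Proof.* The choice $G_i=\mathbb R$, $U=0$, $\ell\equiv2\gamma$ gives $\delta=1$. Since $\max\{\Lambda_1,\Lambda_2\}\ge\Lambda/2$, it suffices to treat $\Lambda_1$ and $\Lambda_2$ separately.

In both constructions the $d=km$ coordinates are split into $k$ groups of size $m$, and $a=1/(2\sqrt k)$. In each group, independently, one uniformly chosen coordinate of $U$ equals $a$, and the others vanish. Thus $\|U\|=1/2$. For a set $V$ of coordinates, let $Z_V$ count the nonzero coordinates of $U$ in $V$. It is a sum of $k$ independent Bernoulli variables, with mean $|V|/m$. Outputs that are not mentioned receive $G_i=\mathbb R^d$.

**Step 1. The term $\Lambda_1$.** Put $D_1=D/192^2$. Suppose that an integer $k\in[1,q]$ and a real number $Y\in[2,N/(2K)]$ satisfy $kY^2\le D_1$. Let

$$g=\lfloor q/k\rfloor,\qquad m=\lceil YK/(kg)\rceil.$$

For each coordinate $j$, give $g$ outputs the set $\{u:u_j\le0\}$. Then $U$ violates $kg\le q$ sets. We have used $dg<(Y+1)K\le N-K$ outputs, so (i) holds. Also $kg\ge q/2$, so $m\le3YK/q$ and

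$$d\gamma\le3kY/\sqrt D\le ak/32.\tag{3.5}$$

Let $\mathcal L$ consist of the functions

$$\ell_V(u)=16\gamma\Big(\frac14-\frac1{ak}\sum_{j\notin V}u_j\Big),\qquad |V|\le K/g.$$

By (3.5), $\|\nabla\ell_V\|\le1/2$. If $u$ is free, then $V=\{j:u_j>\gamma\}$ has at most $K/g$ elements, and (3.5) gives $\ell_V(u)\ge7\gamma/2$.

Moreover, $\ell_V(U)=16\gamma(Z_V/k-3/4)\le4\gamma$ and $\mathbb EZ_V\le k/Y$. Since $2-1/Y\le Y^{5/8}$ for $Y\ge2$, Lemma 2.4 yields

$$\mathbb P(\ell_V(U)>0)\le Y^{-3k/4}(2-1/Y)^k\le Y^{-k/8}.$$

If $D_1\ge4q$, take $k=q$ and $Y=\min\{\sqrt{D_1/q},N/(2K)\}$. If $4\le D_1<4q$, take $k=\lfloor D_1/4\rfloor$ and $Y=2$. In both cases $k\log Y\ge c\Lambda_1$; in the second this follows from $\Lambda_1\le D$. If $D_1<4$, then $\Lambda_1\le C$ and $\delta=1$ suffices.

**Step 2. The term $\Lambda_2$.** We have $\Lambda_1\ge(\log2)\min\{D,q\}$ and $\Lambda_2\le q$. If $q\le60(h+D)$, then also $\Lambda_2\le D\log61$. In that case $\Lambda_2\le C\Lambda_1$, and Step 1 applies.

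Assume that $q>60(h+D)$. Then $K<2q$, so $D\le\gamma^{-2}\le4D$. Let

$$k=\lfloor(8\gamma)^{-2}\rfloor,\qquad g=\lceil2h/k\rceil,\qquad m=1+\lfloor q/(kg)\rfloor.$$

These numbers satisfy

$$k\ge D/128,\qquad a\ge4\gamma,\qquad kg\le2(h+D),\qquad m>\frac q{2(h+D)}>30.$$

For each coordinate $j$, give $g$ outputs the set $\{u:u_j\ge a\}$. Give the empty set to $q-k(m-1)g$ further outputs. Then $U$ violates exactly $q$ sets. We have used $q+kg\le2q$ outputs, so (i) holds.

Put $k'=\lceil k/2\rceil$, and let $\mathcal L$ consist of the functions

$$\ell_V(u)=8\gamma\Big(\frac1{ak'}\sum_{j\in V}u_j-\frac12\Big),\qquad |V|=k'.$$

They satisfy $\|\nabla\ell_V\|\le16\sqrt2\,\gamma\le1$ and $\ell_V(U)\le4\gamma$.

Suppose that $u$ is free and has exactly $r$ coordinates with $u_j\ge a-\gamma$. Then $q+kg-rg\le K$, so $r>k-h/g\ge k/2$. Any set $V$ of $k'$ such coordinates gives $\ell_V(u)\ge2\gamma$.

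Finally, $m>(2e)^2$, so Lemma 2.4 yields

$$\mathbb P(\ell_V(U)>0)\le(2e/m)^{k'/2}\le m^{-k/8}\le e^{-c\Lambda_2}.\qquad\square$$

*Proof of Theorem 3.1.* The functions in Lemma 3.7 satisfy $\mathbb E\,\ell(U)_+^2\le16\gamma^2\delta$. Lemma 3.6 with $\beta=3/4$ gives $n^*\ge3/(64\gamma^2\delta)$, which is the lower bound.

For the upper bound we apply Proposition 3.5 in three cases.

*Case 1: $D/q>N/K$.* Here $\Lambda_1=q\log(1+N/K)$ and $M\le(eN/K)^q$. Since $D>q$, we also have $\gamma N\le\sqrt q\,N/K$. Part (e) with $\beta=1/2$ gives the claim.

In the remaining cases $D/q\le N/K$, so $\Lambda_1=q\log(1+D/q)$.

*Case 2: $K\ge2q$.* If $D\le q$, then $D\le C\Lambda_1$, and we use (a). If $D>q$, then $c_0q+q\log(D/q)\le C\Lambda_1$, and we use (b).

*Case 3: $K<2q$.* Now $h\le q$ and $\gamma^{-2}\le4D$. If $h>D$, we use (c), in which

$$\lambda\le16D\log\big(4(1+q/h)\big)\le C\Lambda_2.$$

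If $h\le D$, we use (d). There $m\le4D$, and the function $u\log(1+q/u)$ is increasing, so

$$\log\binom{q+m}q\le q\log\Big(1+\frac mq\Big)+m\log\Big(1+\frac qm\Big)\le4\Lambda_1+4\Lambda_2.\qquad\square$$

*Proof of Theorem 3.2.* Proposition 3.5(e) with $\beta=\sqrt\gamma$ gives $\limsup\gamma^2n^*\le M$.

For the converse, fix $\theta\in(0,1)$ and put $a=\theta/\sqrt q$. In $\mathbb R^N$, take $G_i=\{u:u_i\le0\}$ and $U=a1_E$, where $E$ is a uniformly chosen $q$-element set. For a free point $u$, the set $V=\{i:u_i>\gamma\}$ has at most $K$ elements. Put

$$\ell(u')=(1+\theta)\gamma\Big(1-\frac1a\sum_{i\notin V}u'_i\Big).$$

Then $\ell(u)\ge(1+\theta)\gamma(1-N\gamma/a)$ and $\|\nabla\ell\|\le2\gamma\sqrt N/a$. So the first condition of Lemma 3.6 holds for all small $\gamma$, uniformly in $u$. Furthermore,

$$\mathbb E\,\ell(U)_+^2=(1+\theta)^2\gamma^2\,\mathbb P(E\subset V)\le(1+\theta)^2\gamma^2/M.$$

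Hence $\liminf\gamma^2n^*\ge M(1-\theta^2)/(1+\theta)^2$. Letting $\theta\to0$ completes the proof. □

**Remark 3.8.** The constants $c$ and $C$ in Theorem 3.1 do not match and have not been optimized. The algorithms may store exponentially many candidates, so the upper bounds concern evaluations only. They require neither continuity nor demiclosedness.

## 4. Applications

### 4.1. Split feasibility problems with corrupted output sets

Let $T_i=P_{Q_i}$, where each $Q_i\subset H_i$ is nonempty, closed and convex, and up to $q$ of these sets are wrong. Projections satisfy (2.1) with $\kappa=-1$, so $\gamma=\varepsilon/R$.

The mappings built in Lemma 3.6 are discontinuous and are tailored to one deterministic algorithm. The next result shows that the exponential factor depends on neither feature.

**Theorem 4.1.** *Let $1\le q\le K\le N/4$ and $\gamma=\varepsilon/R\le1/25$. For the split feasibility problem with corrupted output sets, an acceptable point can be found deterministically in $C\gamma^{-2}e^{C\Lambda}$ rounds. Every randomized algorithm that queries an acceptable point within $n$ rounds with probability at least $1/2$ on every instance has $n\ge ce^{c\Lambda}$. This holds already for $A_i=I$ and polyhedral sets in a suitable finite-dimensional space.*

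*Proof.* The upper bound is contained in Theorem 3.1. For the lower bound, take the objects of Lemma 3.7. We show that $n\ge1/(16\delta)$, and may assume that $\delta\le1/8$.

Let $Q^0$ consist of the points $u$ in the convex hull of the values of $U$ such that $\ell(u)\le\gamma/2$ for all $\ell\in\mathcal L$. This polytope contains $\mathbb EU$.

Define a random instance as follows. Replace $K+1$ of the sets $G_i=\mathbb R^d$ by $Q^U=\operatorname{conv}(Q^0\cup\{U\})$. Replace each empty $G_i$ by a fixed singleton of norm $3$, and keep the other sets. The point $p=U$ lies in all but at most $q$ of the resulting sets. The *reference family* is defined in the same way, with $Q^0$ in place of $Q^U$.

No point is acceptable for the reference family. If $\operatorname{dist}(u,Q^0)>\gamma$, then $K+1$ outputs object. Otherwise $\|u\|\le1$ and $\ell(u)\le3\gamma/2$ for all $\ell\in\mathcal L$. Then $u$ is not free, and more than $K$ of the other outputs object.

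Fix $u$, and consider the event

$$\mathcal A_u=\{\langle u-P_{Q^0}u,\;U-P_{Q^0}u\rangle>0\}.$$

Outside this event, $P_{Q^U}u=P_{Q^0}u$. If it has positive probability, then $\bar u=\mathbb E[U\mid\mathcal A_u]$ satisfies the same strict inequality, so $\bar u\notin Q^0$. For some $\ell\in\mathcal L$ we therefore have

$$\frac\gamma2<\ell(\bar u)\le\frac{4\gamma\delta}{\mathbb P(\mathcal A_u)}.$$

Thus $\mathbb P(\mathcal A_u)\le8\delta$.

Now fix the random seed of the algorithm and run it for $n$ rounds on the reference family. With probability at least $1-8n\delta$ over $U$, the random instance gives the same answers, and all $n$ rounds fail. Averaging over the seed gives $8n\delta\ge1/2$. □

### 4.2. Strong convergence under a robust error bound

If enough uncorrupted outputs detect every infeasible point, acceptable points are close to $S$. Restarting then recovers an exact solution, although the errors never vanish.

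**Theorem 4.2.** *Let $1\le q\le K\le N/4$, and consider an instance as in Definition 2.2. Suppose that a number $\sigma>0$ with $\gamma:=(1-\kappa)\sigma/4\le1/25$ is known such that, for every $x\notin S$, more than $K$ indices $i\notin F$ satisfy*

$$\|(I-T_i)A_ix\|>\sigma\operatorname{dist}(x,S).\tag{4.1}$$

*Then a deterministic algorithm produces points $z_j$ converging strongly to some $z\in S$, with $\|z_j-z\|\le2^{1-j}R$. Passing from $z_j$ to $z_{j+1}$ takes at most $C\gamma^{-2}e^{C\Lambda}$ rounds. If $q\le\gamma K$, it takes at most $C\gamma^{-2}$ rounds.*

*Proof.* The set $S$ is closed and convex, since the fixed point sets of demicontractive mappings are. Put $z_0=x_0$ and $R_j=2^{-j}R$, and suppose that $\operatorname{dist}(z_j,S)\le R_j$.

Apply the algorithm of Theorem 3.1 with center $z_j$, radius $R_j$ and tolerance $\sigma R_j/2$. The normalized tolerance is $\gamma$. We obtain an acceptable point $z_{j+1}$ with $\|z_{j+1}-z_j\|\le R_j$. By (4.1), $\operatorname{dist}(z_{j+1},S)\le R_{j+1}$.

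Hence $\{z_j\}$ is a Cauchy sequence, its limit $z$ lies in $S$, and $\|z_j-z\|\le2R_j$. Finally, if $q\le\gamma K$, then $D\le1$ and $h\ge q$, so $\Lambda\le2$. □
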